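# Consistent Fisher–Rao estimators for functional causal effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a strong law of large numbers for inverse probability weighted (IPW) Fréchet means of functional outcomes under the Fisher–Rao distance modulo time warping. Raykov et al. (2025) proved such a law for Sobolev norms, refining the observation grid before letting the sample grow. Later Fisher–Rao results confine either the candidate means or the warps to a compact set. We minimise over all absolutely continuous curves and all warps, and assume neither existence nor uniqueness of the population mean. Sample size and grid resolution may grow at any relative speed.

The result covers outcomes in $W^{k,2}$ for every real $k>1$, under a moment of order $1/2$. This range is sharp. We construct a law of smooth curves, bounded in $W^{1,\infty}$, that has no Fisher–Rao mean and whose sample means almost surely have no convergent subsequence.

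## 1 Introduction

### 1.1 Background

When outcomes are curves, a treatment effect can be defined by comparing the Fréchet means of the potential outcome distributions (Kurisu et al., 2024; Raykov et al., 2025). The metric determines what is compared. A Sobolev norm compares curves at common times. The Fisher–Rao distance first aligns them, and so compares amplitudes (Srivastava et al., 2011).

The main theorem of Raykov et al. (2025), their *IPW Fréchet mean LLN*, concerns the norm of $W^{k,2}([0,1])$. Under a second moment, the weighted mean of $n$ curves interpolated from $T$ points converges almost surely when first $T\to\infty$ and then $n\to\infty$. The proof uses the contraction property of barycentres in non-positive curvature (Sturm, 2003). That argument is unavailable on the Fisher–Rao quotient, where the authors leave consistency open.

Subsequent progress relies on compactness. Raykov et al. (2026, Corollary 1) prove an iterated-limit law for means restricted to a Sobolev ball of square-root slope functions, so their estimand can depend on the chosen ball. Chabassier et al. (2026, Theorem 2) prove that a population mean exists, assuming that a compact family of uniformly bi-Lipschitz warps suffices for alignment. The earlier consistency result of Srivastava et al. (2011) concerns warped, rescaled and shifted copies of one template.

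General Fréchet mean theory does not remove these restrictions. Ziezold (1977) shows that accumulation points of sample means are population means, but there may be no accumulation points. The strong laws of Schötz (2022) for Heine–Borel spaces and of Jaffe (2024) for infinite-dimensional spaces apply where mean sets are always nonempty and compact. The Fisher–Rao quotient has neither property.

We prove the unrestricted Fisher–Rao strong law, together with existence of the population mean (Theorem 1). Besides a first moment of the distance, the only requirement on the outcomes is that the variation missed by the best grid of $m$ cells decays at some polynomial rate. We then show that this requirement cannot be dropped (Theorem 2). Together these results determine the Sobolev orders for which the law holds: exactly $k>1$.

Our proofs relax the problem in the manner of Young (1969). Replacing the alignment integrand by its positive part is a known device (Trouvé and Younes, 2000; Bruveris, 2016). Iteration over scales is standard in regularity theory, and our successive perturbations resemble those of Borwein and Preiss (1987). The new ingredients are an inequality between scales for relaxed means (Lemma 3) and a rigidity construction (Lemma 6).

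### 1.2 Illustration

Consider daily symptom curves whose peaks occur at different times for different patients. A candidate mean with many small oscillations can offer a rise to every rising stretch of the data and a fall to every falling one. This has two consequences.

1. **Oscillation can be free.** Let $Y(t)=t$ or $Y(t)=-t$ with equal probability. By Lemma 2, a candidate with total rise $U$ and total fall $D$ has risk $U+D-\sqrt U-\sqrt D$, up to a constant. Every curve with $U=D=1/4$ is therefore a mean. This set contains arbitrarily fine sawtooth curves and is not compact.

2. **Oscillation can be profitable.** Ever finer oscillation may keep lowering the risk. The infimum is then not attained.

We show that a small amount of regularity excludes the second case, and that the first does not obstruct convergence to the mean set. Section 2 gives the causal assumptions, Section 3 the results, and Section 4 their limitations. The appendices contain the geometric proofs.

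## 2 Causal Inference Preliminaries

Let $(X_i,V_i,Y_i)$, $i\ge1$, be independent copies of $(X,V,Y)$. Here $X\in\{0,1\}$ is the treatment, $V$ collects baseline covariates, and $Y$ is a curve on $[0,1]$. Fix an arm $x$. Write $\eta_x$ for the law of the potential outcome $Y^{(x)}$ and $\pi_x(v)=P(X=x\mid V=v)$. We keep the standing assumptions of Raykov et al. (2025, Section 2).

**Assumption 1** (Consistency and ignorability). $Y=Y^{(X)}$ and $Y^{(x)}\perp X\mid V$.

**Assumption 2** (Positivity). $\pi_x(V)$ is almost surely bounded below by a positive constant.

With $\omega=\mathbf 1\{X=x\}/\pi_x(V)$, conditioning on $V$ gives
$$E[\omega\,g(Y)]=E[g(Y^{(x)})]\tag{1}$$
for every $\eta_x$-integrable $g$. Given an estimator $\hat\pi_x$, let $\tilde\omega_1,\dots,\tilde\omega_n$ be the weights $\mathbf 1\{X_i=x\}/\hat\pi_x(V_i)$, normalised to sum to one. Under our assumptions they are almost surely well defined for all large $n$.

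## 3 Binary Treatment with Functional Outcomes

### 3.1 Notation and setup

For an absolutely continuous $f:[0,1]\to\mathbb R$, let $\mathrm{TV}(f)=\int|\dot f|$ and let $q_f=\operatorname{sgn}(\dot f)|\dot f|^{1/2}$ be its square-root slope function. Then
$$\|q_f\|_2^2=\mathrm{TV}(f),\qquad \|q_f-q_g\|_2^2\le2\|\dot f-\dot g\|_1.\tag{2}$$
Let $\Gamma$ be the group of increasing bijections of $[0,1]$ that are absolutely continuous together with their inverses. The Fisher–Rao distance is
$$d_{FR}(f,g)=\inf_{\gamma\in\Gamma}\|q_f-q_{g\circ\gamma}\|_2,$$
and curves at distance zero are identified. We consider two outcome spaces $(\mathcal F,\phi)$:

- **(a)** $W^{k,2}([0,1])$, $k\ge1$, with its norm distance;
- **(b)** all absolutely continuous curves, with $\phi=d_{FR}$.

To treat them together, put $q_f=f$ and $\Gamma=\{\mathrm{id}\}$ in case (a). In both cases $q_f$ lies in a separable Hilbert space $\mathcal H$ on which $\Gamma$ acts by linear isometries, and $\phi(f,0)=\|q_f\|$. Outcomes are assumed measurable as maps into $\mathcal H$.

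If $Y\sim\eta$ and $E\|q_Y\|<\infty$, the risk
$$\mathcal R_\eta(f)=E[\phi^2(f,Y)-\phi^2(0,Y)]=\|q_f\|^2-2E\sup_{\gamma\in\Gamma}\langle q_f,q_{Y\circ\gamma}\rangle\tag{3}$$
is finite and continuous. The *Fréchet mean set* $F(\eta)$ is the set of its minimisers over all of $\mathcal F$.

**Definition 1.** The variation of $f$ *unresolved by $m$ cells* is
$$\rho_m(f)=\mathrm{TV}(f)-\max_{0=t_0\le\dots\le t_m=1}\sum_{j=1}^m|f(t_j)-f(t_{j-1})|.$$
The law of $Y$ is *regular* if $E\,\mathrm{TV}(Y)^{1/2}<\infty$ and $E\,\rho_m(Y)^{1/2}=O(m^{-\sigma})$ for some $\sigma>0$.

Regularity is invariant under warping. The exponent $\sigma$ may be arbitrarily small, and the estimator does not use it.

### 3.2 Discretisation, interpolation and consistency

Each curve is observed on a finite grid. Its *mesh* is the longest gap after adding $0$ and $1$. In case (a) we use the interpolant of minimal norm. In case (b) we interpolate linearly and extend by constants to the endpoints. Let $e_h(f)$ be the supremum of $\|q_{\hat f}-q_f\|$ over the interpolants $\hat f$ from all grids of mesh at most $h$.

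**Lemma 1.** *The function $e_h$ is measurable, $e_h(f)\le2\|q_f\|$, and $e_h(f)\to0$ as $h\to0$.*

*Proof.* In case (a), interpolation is orthogonal projection onto the span of the representers of the point evaluations. These representers depend continuously on the point and together span a dense subspace.

In case (b), interpolation averages $\dot f$ over the inner cells and sets it to zero on the outer cells. These operators are $L_1$ contractions. They converge to the identity on continuous functions, uniformly over grids, and hence on each element of $L_1$. Now use (2).

In both cases $e_h$ is a supremum of equicontinuous functions, so it is measurable. ∎

Write $\hat Y_i$ for the interpolated curves. Our estimator is any $\hat F_{x,n}\in\mathcal F$ such that
$$\sum_{i=1}^n\tilde\omega_i\,\phi^2(\hat F_{x,n},\hat Y_i)\le\inf_{f\in\mathcal F}\sum_{i=1}^n\tilde\omega_i\,\phi^2(f,\hat Y_i)+o(1).\tag{4}$$

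**Theorem 1** (Unrestricted IPW Fréchet mean LLN). *Let $(\mathcal F,\phi)$ be as in (a) or (b), and suppose that:*

1. *Assumptions 1 and 2 hold.*
2. *$E\,\phi(Y^{(x)},0)<\infty$ and, in case (b), $\eta_x$ is regular.*
3. *The largest mesh among the $n$ grids tends to zero as $n\to\infty$. The grids may differ between units and may depend on the data.*
4. *$\sup_v|\hat\pi_x(v)-\pi_x(v)|\to0$ almost surely.*

*Then $F(\eta_x)$ is nonempty. Almost surely, for all such grids and all sequences satisfying (4),*
$$\inf_{f\in F(\eta_x)}\phi(\hat F_{x,n},f)\longrightarrow0.$$

For a common grid of $T$ points this gives the joint limit $n,T\to\infty$. If the hypotheses hold in both arms and both means are unique, then $\phi(\hat F_{1,n},\hat F_{0,n})$ converges almost surely to the dynamic average treatment effect $\varphi^{dATE}=\phi(F(\eta_1),F(\eta_0))$.

Case (a) is a routine strengthening of the original theorem. Case (b) rests on the following result, proved in Appendix B.

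**Proposition 1.** *In case (b), let $\eta$ be regular. Then $F(\eta)\neq\emptyset$, and $\mathcal R_\eta(f_n)\to\inf\mathcal R_\eta$ implies $\inf_{f\in F(\eta)}d_{FR}(f_n,f)\to0$.*

*Proof of Theorem 1.* Put $q=q_{Y^{(x)}}$ and $q_i=q_{Y_i}$. Let $\psi$ range over the 1-Lipschitz functions on $\mathcal H$ with $\psi(0)=0$.

Given $\epsilon>0$, choose a finite-valued measurable map $c:\mathcal H\to\mathcal H$ with $E\|q-c(q)\|<\epsilon$. Then
$$\Big|\frac1n\sum_i\omega_i\psi(q_i)-E\psi(q)\Big|\le\epsilon+\frac1n\sum_i\omega_i\|q_i-c(q_i)\|+\sum_z\|z\|\,\Big|\frac1n\sum_i\omega_i\mathbf 1\{c(q_i)=z\}-P(c(q)=z)\Big|.$$
The strong law and (1), applied for a sequence $\epsilon\to0$, give
$$\sup_\psi\Big|\frac1n\sum_i\omega_i\psi(q_i)-E\psi(q)\Big|\to0\quad\text{a.s.}\tag{A}$$

The strong law also gives $n^{-1}\sum_i\omega_ie_{1/m}(Y_i)\to Ee_{1/m}(Y^{(x)})$ for every $m$. These limits tend to zero by Lemma 1 and dominated convergence. Hence, simultaneously for all admissible grids,
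$$\frac1n\sum_i\omega_i\|q_{\hat Y_i}-q_i\|\to0\quad\text{a.s.}\tag{B}$$

By positivity and condition 4, $n\tilde\omega_i=(1+o(1))\omega_i$ uniformly in $i\le n$. Since $n^{-1}\sum_i\omega_i\|q_i\|$ is bounded, (A) and (B) yield
$$D_n:=\sup_\psi\Big|\sum_i\tilde\omega_i\psi(q_{\hat Y_i})-E\psi(q)\Big|\to0\quad\text{a.s.}\tag{C}$$

Let $\hat{\mathcal R}_n$ be the risk (3) of the weighted, interpolated sample. The supremum in (3) is $\|q_f\|$-Lipschitz in $q_Y$ and vanishes at zero, so
$$|\hat{\mathcal R}_n(f)-\mathcal R_{\eta_x}(f)|\le2\|q_f\|D_n.\tag{D}$$
We have $\hat{\mathcal R}_n(\hat F_{x,n})\le\hat{\mathcal R}_n(0)+o(1)=o(1)$, whereas $\hat{\mathcal R}_n(f)\ge\|q_f\|^2-2\|q_f\|(E\|q\|+D_n)$. The estimators are therefore bounded, and (D) shows that they form a minimising sequence for $\mathcal R_{\eta_x}$.

In case (a) the excess risk of $f$ is $\|f-EY^{(x)}\|^2$, which finishes the proof. In case (b), apply Proposition 1. ∎

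### 3.3 Important special cases

#### 3.3.1 Sobolev outcomes of order $k>1$

**Corollary 1.** *If $E\|Y^{(x)}\|_{k,2}^{1/2}<\infty$ for some real $k>1$, then $\eta_x$ is regular, so Theorem 1 applies with $\phi=d_{FR}$.*

*Proof.* By Sobolev embedding we may take $k=1+r$ with $0<r<1$. Let $g_m$ be obtained by averaging $\dot f$ over $m$ equal cells $K$. Then
$$\rho_m(f)^2\le\|\dot f-g_m\|_1^2\le\sum_Km\iint_{K^2}|\dot f(s)-\dot f(t)|^2\,ds\,dt\le m^{-2r}\iint\frac{|\dot f(s)-\dot f(t)|^2}{|s-t|^{1+2r}}\,ds\,dt.$$
Thus $\rho_m(f)\le Cm^{-r}\|f\|_{k,2}$. Also $\mathrm{TV}(f)\le\|\dot f\|_2$. ∎

Regularity also holds for curves with a random number $N$ of monotone pieces, provided $E[N^\sigma\mathrm{TV}(Y)^{1/2}]<\infty$ for some $\sigma>0$. Indeed, $\rho_m\le\mathrm{TV}\cdot\mathbf 1\{N>m\}$.

#### 3.3.2 Sobolev outcomes of order $k=1$

At the endpoint, even boundedness is insufficient.

**Theorem 2.** *There is a law $\eta$ with no Fisher–Rao Fréchet mean that is concentrated on countably many $C^\infty$ curves, each with finitely many monotone pieces, $f(0)=0$ and $\|\dot f\|_\infty\le1$.*

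*If $\eta_x=\eta$ and conditions 1, 3 and 4 of Theorem 1 hold, then almost surely no sequence satisfying (4) has a $d_{FR}$-convergent subsequence.*

*Proof.* See Appendix C. ∎

## 4 Discussion

Theorem 1 shows that a causal amplitude effect can be defined and estimated without choosing a Sobolev ball or a restricted family of warps. Theorem 2 shows that some control across the population is needed, since smoothness of each curve and a common Lipschitz bound do not even ensure that the estimand exists.

Our results concern scalar curves observed without noise, and approximate global minimisers. They give no convergence rate and no guarantee for local alignment algorithms. We also leave open whether consistency holds at $k=1$ when a unique population mean is assumed to exist.

## Appendix A. Relaxation of the Fisher–Rao problem

A *path* is a pair $\nu=(\nu^+,\nu^-)$ of nonnegative integrable functions on $[0,1]$. We write $\nu(J)\in\mathbb R_+^2$ for its integral over $J$ and $|\nu|=\int(\nu^++\nu^-)$ for its *mass*. A path is *pure* if $\nu^+\nu^-=0$ almost everywhere. The pure paths are exactly the paths $\nu_f=(\dot f_+,\dot f_-)$ of absolutely continuous curves. Impure paths describe limits of rapid oscillation.

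A path is *polygonal* if it is constant on each of finitely many consecutive intervals. Its integrals over these intervals are its *edges*.

Paths on other intervals, including restrictions $\nu|J$, are moved to $[0,1]$ by the affine change of variable that preserves integrals. Restriction to a point gives zero. With this convention, $\nu|J$ depends $L_1$-continuously on $\nu$ and the endpoints of $J$.

Put $\mu^\gamma=(\mu\circ\gamma)\dot\gamma$ and define the *score*
$$S(\nu,\mu)=\sup_{\gamma\in\Gamma}\int_0^1\sqrt{\nu\cdot\mu^\gamma}\,ds.$$
We write $\nu_n\rightharpoonup\nu$ if $\nu_n([0,s])\to\nu([0,s])$ uniformly in $s$.

For nonnegative scalar functions $g,h\in L_1$,
$$\sup_{\gamma\in\Gamma}\int\sqrt{g\,h^\gamma}=\Big(\int g\int h\Big)^{1/2}.\tag{5}$$
Cauchy–Schwarz gives the upper bound. For positive $g,h$, matching their normalised primitives attains it, and approximation gives the general case.

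**Lemma 2.**

1. *$S$ is symmetric, $S(\nu,\mu)\le\sqrt{|\nu||\mu|}$, and $|S(\nu,\mu)-S(\nu,\mu')|\le\sqrt{|\nu|\,\|\mu-\mu'\|_1}$.*
2. *For a partition of $[0,1]$ into consecutive intervals $I_1,\dots,I_m$,*
$$S(\nu,\mu)=\max\sum_jS(\nu|I_j,\mu|J_j).\tag{6}$$
*The maximum is over partitions into consecutive, possibly degenerate, intervals $J_j$.*
3. *If $\mu$ is polygonal with edges $z_1,\dots,z_m$, then*
$$S(\nu,\mu)=\max\sum_j\sqrt{z_j\cdot\nu(J_j)}.\tag{7}$$
*For any $\mu$ with a vanishing component, $S(\nu,\mu)=\sqrt{\nu([0,1])\cdot\mu([0,1])}$.*
4. *If $\nu_n\rightharpoonup\nu$, then $S(\nu_n,\mu)\to S(\nu,\mu)$ for each fixed $\mu$.*
5. *$S(\nu_f,\nu_g)=\sup_\gamma\langle q_f,q_{g\circ\gamma}\rangle$.*

*Proof.* Part 1 follows by change of variables and Cauchy–Schwarz. Splitting and concatenating warps gives (6) as a supremum over nondegenerate partitions, and continuity makes it a maximum. Part 3 follows from (5) and (6). Part 4 follows from (7) for polygonal $\mu$, and then from part 1 by approximation.

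For part 5, note that $\sqrt{\nu_f\cdot\nu_g}=(q_fq_g)_+$. It suffices to show $\int(q_fq_g)_+\le\sup_\gamma\langle q_f,q_{g\circ\gamma}\rangle$. By $L_2$ continuity we may take $q_f,q_g$ to be step functions on a common partition. On each cell where their product is negative, use a warp of that cell with $\int\sqrt{\dot\gamma}$ arbitrarily small. Use the identity elsewhere. ∎

By (7) and approximation, $S(\nu,\cdot)$ depends only on the monotone planar curve traced by $s\mapsto\nu([0,s])$. We may therefore pass to the *constant-speed* version, for which $\nu^++\nu^-\equiv|\nu|$. This preserves purity, because purity means that $\nu^+([0,s])-\nu^-([0,s])$ has total variation $|\nu|$. By part 5, a curve is at distance zero from its constant-speed version.

For a random path $\mu$ with $E|\mu|^{1/2}<\infty$, define the *objective*
$$\Phi(\nu)=2E\,S(\nu,\mu)-|\nu|.$$
If $\mu=\nu_Y$ and $Y\sim\eta$, then $\Phi(\nu_f)=-\mathcal R_\eta(f)$.

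The set $\mathcal K_C$ of constant-speed paths of mass at most $C$ is compact and metrisable under $\rightharpoonup$. On this set, $\rightharpoonup$ agrees with weak-* convergence in $L_\infty$, and staircase approximation shows that pure polygonal paths are dense.

By Lemma 2 and dominated convergence, $\Phi$ is continuous on $\mathcal K_C$, and it is negative for large mass. Hence $\Phi$ attains its maximum, which equals its supremum over pure paths. The Fréchet means thus correspond exactly to the pure maximisers. Optimising over scalar multiples shows that every maximiser satisfies
$$\Phi(\nu)=E\,S(\nu,\mu)=|\nu|.\tag{8}$$

## Appendix B. Existence and stability of the Fréchet mean

Let $\mu=\nu_Y$ and fix a constant-speed maximiser $\nu$. We will show that, near almost every point where $\nu$ is impure, the matched pieces of $Y$ are almost surely monotone. The order of rises and falls can then be changed there without loss.

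### B.1 Optimal correspondences

There is a nondecreasing random map $\tau:[0,1]\to[0,1]$, fixing $0$ and $1$, such that
$$S(\nu,\mu)=\sum_jS(\nu|I_j,\mu|\tau I_j)\tag{9}$$
for every finite partition. Here $\tau[s,t]=[\tau(s),\tau(t)]$.

To construct it, take a maximising sequence of warps and a subsequence converging on the rationals. By (6) and continuity, the limit satisfies (9) for rational partitions. The nondecreasing maps on the rationals with this property form a nonempty compact subset of $[0,1]^{\mathbb Q\cap[0,1]}$, with closed graph as a function of $\mu$. Such a set-valued map has a Borel selection (Kuratowski and Ryll-Nardzewski, 1965). Extend the selection to irrational points by right limits. Continuity preserves (9).

By (6) and (9), for every interval $I$ the path $\nu|I$ maximises the objective of the random pure path $\mu|\tau I$. Define
$$Z^\pm(I)=\nu^\pm(I)\,\mu^\pm(\tau I),\qquad \mathcal M(I)=E\,\frac{\min\{Z^+(I),Z^-(I)\}}{\sqrt{Z^+(I)+Z^-(I)}},$$
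with $0/0=0$. When both $\nu^\pm(I)$ are positive, $\mathcal M(I)=0$ means that $Y$ is almost surely monotone on $\tau I$.

### B.2 An inequality between scales

In this subsection $\|\cdot\|$ is the $L_2$ norm.

**Lemma 3.** *Suppose $P^\pm=\nu^\pm(I)>0$, and write $\nu|I=(P^+a^2,P^-b^2)$ with $a,b\ge0$, so that $\|a\|=\|b\|=1$. Let $0<\varepsilon<1/2$, and let $I'$ be the concentric interval of length $2\varepsilon|I|$. If*
$$\beta:=\|a-1\|+\|b-1\|\le\varepsilon^2/48,$$
*then*
$$\frac{\mathcal M(I)}{|I|}\le120\,\frac{\mathcal M(I')}{|I'|}.$$

*Proof.* Drop $I$ from $Z^\pm$ and $\mathcal M$, and put $\lambda=\sqrt{Z^++Z^-}$. Outcomes with $\lambda=0$ contribute nothing below. The path with the single edge $(P^+,P^-)$ has score $\lambda$, so optimality gives
$$\Pi:=E\,S(\nu|I,\mu|\tau I)-E\lambda\ge0.$$

**Step 1: a reverse Hölder inequality.** For a measurable, countably valued random warp $\gamma$, write $(\mu|\tau I)^\gamma=(u^2/P^+,v^2/P^-)$ with $u,v\ge0$. Then $uv=0$, $\|u\|^2=Z^+$ and $\|v\|^2=Z^-$. This warp achieves the score $\langle a,u\rangle+\langle b,v\rangle$ against $\nu|I$.

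The competitor $((Eu)^2/P^+,(Ev)^2/P^-)$ has mass
$$N=\|Eu\|^2/P^++\|Ev\|^2/P^-,$$
and the same warps give it expected score at least $N$. By (8), every choice of warps therefore satisfies
$$N\le P^++P^-.\tag{10}$$

Now choose warps whose scores are within $\delta$ of optimal. Countably many suffice, since each warp is within $\delta$ of optimal on an open subset of a separable space of paths. In Steps 1 and 2, $o(1)$ refers to $\delta\to0$ with $I$ fixed. By (8) and (10),
$$\|Eu-P^+a\|^2/P^++\|Ev-P^-b\|^2/P^-\le2\delta.\tag{11}$$
In particular $N=P^++P^--o(1)$.

Let $A=\{Z^-\le Z^+\}$, let $B$ be its complement, and write $u_A=E[u\mathbf 1_A]$, and so on. Apply one further deterministic warp to all outcomes in $B$. Only the cross terms in $N$ change, and (10) still holds. Discard the new, nonnegative cross term for $u$, and maximise the one for $v$ using (5). This gives
$$\frac{\|v_A\|\|v_B\|}{P^-}\le\frac{\langle u_A,u_B\rangle}{P^+}+\frac{\langle v_A,v_B\rangle}{P^-}+o(1).$$
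Add $\|v_A\|^2/P^-$ to both sides. Using $\|v_A\|+\|v_B\|\ge\|Ev\|$, $u_A\le Eu$ and (11), we obtain
$$\|v_A\|\le\mathcal E+o(1),\qquad\text{where }\mathcal E=\langle b,v_A\rangle+\langle a,u_B\rangle.\tag{12}$$
By symmetry the same bound holds for $\|u_B\|$.

**Step 2: an upper bound for $\Pi$.** For $t\ge1$, the identity $uv=0$ gives
$$\langle a,u+tv\rangle\le\sqrt{Z^++t^2Z^-}\le\lambda+\frac{(t^2-1)Z^-}{2\lambda}.$$
Hence
$$\langle a,u\rangle+\langle b,v\rangle-\lambda\le\frac{(t^2-1)Z^-}{2\lambda}+t\langle b-a,v\rangle-(t-1)\langle b,v\rangle.$$
Use this on $A$ and the symmetric inequality on $B$. Taking expectations and applying (12),
$$0\le\Pi\le\tfrac12(t^2-1)\mathcal M+(2t\beta-t+1)\mathcal E+o(1).$$
Since $\beta\le1/8$, the choice $t=2$ gives $\mathcal E\le3\mathcal M+o(1)$. Taking $t=1$ and then $\delta\to0$ gives
$$\Pi\le6\beta\mathcal M.\tag{13}$$

**Step 3: two competitors with a corner.** Put $\theta=(1+\varepsilon)/2$ and $\bar\theta=1-\theta$. Consider the two polygonal paths with edges $(\theta P^+,\bar\theta P^-)$ and $(\bar\theta P^+,\theta P^-)$, in either order. They have the same mass as $\nu|I$. Let $S_1,S_2$ be their scores.

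For $J\subset\tau I$, call $(P^+\mu^+(J)+P^-\mu^-(J))/\lambda^2$ its *size* and $P^-\mu^-(J)/\lambda^2$ its *fall*. Cut $\tau I$ into consecutive pieces of sizes $\bar\theta,\varepsilon,\bar\theta$, with falls $d_1,d_2,d_3$.

The first edge scores $\lambda\sqrt{\theta^2-\varepsilon d}$ against a piece of size $\theta$ and fall $d$. The second scores $\lambda\sqrt{\bar\theta^2+\varepsilon d}$ against a piece of size $\bar\theta$ and fall $d$. Therefore
$$\frac{S_1+S_2}{\lambda}\ge\sum_{i\in\{1,3\}}\Big(\sqrt{\theta^2-\varepsilon(d_i+d_2)}+\sqrt{\bar\theta^2+\varepsilon d_i}\Big).$$
Since $d_i\le1/2$, we have $\theta^2-\varepsilon d_i\ge1/4$. Deleting $d_2$ thus increases each summand by at most $2\varepsilon d_2$.

The concave function $d\mapsto\sqrt{\theta^2-\varepsilon d}+\sqrt{\bar\theta^2+\varepsilon d}$ equals $1$ at $0$ and $\sqrt{1+\varepsilon^2}$ at $1/2$. It is therefore at least $1+\varepsilon^2d/2$ on $[0,1/2]$, and
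$$\frac{S_1+S_2}{\lambda}\ge2+\frac{\varepsilon^2}{2}(d_1+d_2+d_3)-5\varepsilon d_2.$$

The same bound holds with the two signs exchanged. Let $C^\pm=P^\pm\mu^\pm(J)$ for the middle piece $J$, and use the sign with the smaller $C^\pm$. Then
$$S_1+S_2-2\lambda\ge\frac{\varepsilon^2}{2}\,\frac{\min Z^\pm}{\lambda}-5\varepsilon\,\frac{\min C^\pm}{\lambda}.$$
By optimality and (13), the left side has expectation at most $2\Pi\le\varepsilon^2\mathcal M/4$. Hence
$$\mathcal M\le\frac{20}{\varepsilon}\,E\,\frac{\min C^\pm}{\lambda}.\tag{14}$$

**Step 4: locating the middle piece.** Split $I$ at relative position $s$, and let $t$ be the size of the piece that $\tau$ assigns to the left part. Replacing $a,b$ by $1$ changes the score on $I$, or on either part, by at most $\beta\lambda$. By (9),
$$1-\beta\le\sqrt{st}+\sqrt{(1-s)(1-t)}+2\beta.$$
Since $\big(\sqrt{st}+\sqrt{(1-s)(1-t)}\big)^2\le1-(s-t)^2$, we get $|s-t|\le\sqrt{6\beta}<\varepsilon/2$.

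Apply this at $s=\tfrac12\pm\varepsilon$. It shows that $\tau I'$ contains the middle piece and has size at most $3\varepsilon$. Moreover, $\sqrt{\nu^\pm(I')/P^\pm}$ is within $\beta$ of $\sqrt{2\varepsilon}$, so $\nu^\pm(I')/P^\pm\in[\varepsilon,3\varepsilon]$. Consequently
$$Z^\pm(I')\ge\varepsilon C^\pm,\qquad Z^+(I')+Z^-(I')\le9\varepsilon^2\lambda^2.$$
Thus $E[\min C^\pm/\lambda]\le3\mathcal M(I')$, and (14) proves the lemma. ∎

### B.3 Proof of Proposition 1

The constant $120$ does not depend on $\varepsilon$. This is why any polynomial rate suffices. Let $I_j(s)$ be the closed interval of length $2^{-j}$ centred at $s$.

**Lemma 4.** *Suppose $\eta$ is regular. For almost every $s$ with $\nu^+(s)\nu^-(s)>0$, we have $\mathcal M(I_j(s))=0$ for all large $j$.*

*Proof.* Take non-overlapping intervals $I\subset[0,1]$ of length $r$. Since $\nu$ has constant speed,
$$\mathcal M(I)\le\sqrt{|\nu|r}\;E\sqrt{\min\mu^\pm(\tau I)}.$$
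For a partition $K_1,\dots,K_m$ attaining the maximum in Definition 1, we have $\rho_m(Y)=2\sum_l\min\mu^\pm(K_l)$. At most $m$ of the intervals $\tau I$ fail to lie in a single $K_l$. Over the others, $\min\mu^\pm(\tau I)$ sums to at most $\rho_m(Y)$. Cauchy–Schwarz gives
$$\sum_I\mathcal M(I)\le\sqrt{|\nu|}\,\big(E\rho_m(Y)^{1/2}+\sqrt{mr}\,E\,\mathrm{TV}(Y)^{1/2}\big).$$
For $m=\lceil r^{-1/2}\rceil$ this is $O(r^{2\kappa})$, where $\kappa=\min(\sigma/4,1/8)$.

Put $H_j(s)=2^j\mathcal M(I_j(s))$ if $I_j(s)\subset[0,1]$, and $H_j(s)=0$ otherwise. Averaging the last bound over shifted grids gives $\int H_j=O(2^{-2\kappa j})$. So $\sum_j2^{\kappa j}H_j$ is integrable, and $H_j(s)=O(2^{-\kappa j})$ for almost every $s$.

Choose an integer $i$ with $120\cdot2^{-\kappa i}<1$, and put $2\varepsilon=2^{-i}$. At a Lebesgue point where both components of $\nu$ are positive, the quantity $\beta$ for $I_j(s)$ tends to zero, because $\|a-1\|_2^2\le\|a^2-1\|_1$. For all large $j$, Lemma 3 can therefore be iterated:
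$$H_j(s)\le120^nH_{j+ni}(s)\longrightarrow0\qquad(n\to\infty).\qquad∎$$

*Proof of Proposition 1.* Let $f_n$ be a minimising sequence, taken at constant speed, and put $\nu_n=\nu_{f_n}$. The masses are bounded, so every subsequence has a further subsequence with $\nu_n\rightharpoonup\nu$ for some maximiser $\nu$. By (2), it suffices to find pure maximisers $\tilde\nu_n$ with $\|\tilde\nu_n-\nu_n\|_1\to0$ along it.

By Lemma 4 and Vitali's covering theorem, almost all of $\{\nu^+\nu^->0\}$ is covered by countably many disjoint closed intervals $J_l$ with $\nu^\pm(J_l)>0$ and $\mathcal M(J_l)=0$. Almost surely, each $\mu|\tau J_l$ has a vanishing component. By Lemma 2(3), its score against a path depends only on the integral of that path.

It follows from (6) and (9) that any modification of $\nu$ on finitely many $J_l$ that preserves each vector $\nu(J_l)$ is again a maximiser. By $L_1$ continuity, the same holds for modifications on all the $J_l$.

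Set $\tilde\nu_n=\nu$ outside $\bigcup_lJ_l$, and set
$$\tilde\nu_n^\pm=\frac{\nu^\pm(J_l)}{\nu_n^\pm(J_l)}\,\nu_n^\pm\qquad\text{on }J_l.$$
If a denominator vanishes, use any pure path on $J_l$ with integral $\nu(J_l)$. Then $\tilde\nu_n$ is a pure maximiser. In particular $F(\eta)\neq\emptyset$.

On each $J_l$, the $L_1$ distance between $\tilde\nu_n$ and $\nu_n$ tends to zero and is at most $(|\nu|+|\nu_n|)|J_l|$. The sum over $l$ therefore tends to zero.

Outside these intervals $\nu$ is pure. On $\{\nu^-=0\}$, weak-* convergence and nonnegativity give $\nu_n^-\to0$ in $L_1$. Constant speed then gives $\nu_n^+\to\nu^+$ in $L_1$ there. The set $\{\nu^+=0\}$ is symmetric. Hence $\|\tilde\nu_n-\nu_n\|_1\to0$. ∎

## Appendix C. A law without a Fréchet mean

A *system* is a finite family of polygonal paths $\mu_i$ of mass at most $8$, with weights $w_i>0$. Its objective is
$$\Phi(\nu)=\sum_iw_i\big(2S(\nu,\mu_i)-|\nu|\big).$$
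By (8), its constant-speed maximisers lie in $\mathcal K=\mathcal K_8$, where each bracket is bounded by $8$ in absolute value. We construct a sequence of systems. Each stage purifies the existing paths and adds two impure paths of small weight, which force the maximisers to oscillate at a finer scale.

We now parametrise a candidate $\nu$ by mass, on $[0,|\nu|]$. It is described by its 1-Lipschitz *height* $y(s)=\nu^+([0,s])-\nu^-([0,s])$, and it is pure exactly when $|\dot y|=1$ almost everywhere. Write $\Delta_Jy$ for the increment of $y$ over $J$, and put
$$\operatorname{mix}(J)=2\min\nu^\pm(J)=|J|-|\Delta_Jy|.$$

Let $\mathcal U_j\subset\mathcal K$ consist of the paths that admit finitely many non-overlapping intervals $J$, each of length less than $1/j$, with $\sum\operatorname{mix}(J)>1/2$. This set is open under $\rightharpoonup$.

A pure path lies in only finitely many $\mathcal U_j$. Indeed, for such a path $\operatorname{mix}(J)$ is at most the $L_1(J)$ distance from $\dot y$ to its average on $J$. Approximating $\dot y$ in $L_1$ by a continuous function shows that the sum of these distances tends to zero, uniformly over families, as $j\to\infty$.

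Call a system *admissible* if it has a polygonal maximiser of mass less than $2$, whose height has slopes in $\{-1,0,1\}$, and whose flat edges have total length greater than $1/2$.

### C.1 Purification

**Lemma 5.** *For a polygonal path $\mu$, the function $S(\cdot,\mu)$ is a uniform limit on $\mathcal K$ of finite convex combinations of functions $S(\cdot,\mu')$, where each $\mu'$ is pure and polygonal with $|\mu'|=|\mu|$.*

*Proof.* Take staircases $\mu_n\rightharpoonup\mu$ of the same mass. By Lemma 2, the functions $S(\cdot,\mu_n)$ are continuous, uniformly bounded, and converge pointwise to the continuous function $S(\cdot,\mu)$. Dominated convergence gives weak convergence in $C(\mathcal K)$. By Mazur's lemma, suitable convex combinations converge uniformly. ∎

### C.2 Two paths that force oscillation

Let $\nu^0$ be a maximiser as in the definition of admissibility. Suppose it has mass $\ell<2$ and $k_0$ flat edges of total length $\Lambda>1/2$. Choose an integer $M\ge20$ and then $0<\alpha\le M^{-2}/8$ such that
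$$(1-10/M)(\Lambda-10\alpha k_0)>1/2.\tag{15}$$

A *tent* is a rise of slope $1$ followed by an equally long fall of slope $-1$. Define a pattern of period one as follows:

- a large tent of half-width $4/M$ has its peak at $0$;
- small tents of half-width $M^{-2}$ have their peaks at $i/M$, for $5\le i\le M-5$;
- the rest, a fraction at least $1-10/M$, is flat.

Scale the pattern by $h$, and insert into each flat edge of $\nu^0$ all the tents that fit. The resulting path $\nu^h$ has mass $\ell$, and $\nu^h\rightharpoonup\nu^0$ as $h\to0$. Denote its edges by $z_e$. The tent sides and the flat pieces between consecutive tents are its *pattern edges*.

Let $p$ be either of the vectors $(1\pm\alpha,1\mp\alpha)$, so that $p\cdot\nu(J)=|J|\pm\alpha\Delta_Jy$. Put $p_e=p$, $(p_1,0)$ or $(0,p_2)$ according as $e$ is flat, rising or falling. Let $\mu_p^h$ be the polygonal path with edges $(p\cdot z_e)p_e$. Its mass is at most $2(1+\alpha)\ell<8$.

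For a candidate $\nu$, fix optimal partitions $(J_e^p)$ in (7), and set
$$d_e^p=\Big(\sqrt{p\cdot z_e}-\sqrt{p_e\cdot\nu(J_e^p)}\Big)^2+(p-p_e)\cdot\nu(J_e^p)\ \ge0.$$
The two vectors $p$ average to $(1,1)$, so expanding the squares gives
$$G_h(\nu):=\frac12\sum_p\big(2S(\nu,\mu_p^h)-|\nu|\big)=\ell-\frac12\sum_{p,e}d_e^p.\tag{16}$$
In particular $G_h\le\ell$. Partitioning $\nu^h$ into its own edges shows that $G_h(\nu^h)=\ell$.

**Lemma 6.** *Let $h\to0$ along a sequence, and let $\nu$ depend on $h$ with $G_h(\nu)\to\ell$. Then $|\nu|\to\ell$. Moreover, there are finite families $\mathcal J$ of non-overlapping intervals of length at most $h$, with no point of either partition in their interiors, such that*
$$\liminf\sum_{J\in\mathcal J}\operatorname{mix}(J)>1/2.$$

*Proof.* Put $\xi=\sum_{p,e}d_e^p$, so that $\xi\to0$. The constants $M$ and $\alpha$ stay fixed.

**Step 1: coarse alignment.** The definition of $d_e^p$ gives
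$$|p\cdot\nu(J_e^p)-p\cdot z_e|\le d_e^p+2\sqrt{d_e^p\;p\cdot z_e}.\tag{17}$$
By Cauchy–Schwarz, these errors sum to $o(1)$. Averaging over $p$ shows that $|\nu|\to\ell$.

Both heights are eventually bounded by $2$. Summing (17) up to a vertex of $\nu^h$ thus shows that the corresponding partition point is within $4\alpha+o(1)$ of that vertex.

Let $W$ be the union of the flat intervals of $\nu^0$, each shortened by $5\alpha$ at both ends. For small $h$, every $J_e^p$ within distance $5h$ of $W$ corresponds to a pattern edge.

**Step 2: discarding bad edges.** Call a pattern edge *bad* for $p$ if $d_e^p>h\sqrt\xi$. There are at most $\sqrt\xi/h$ bad pairs $(e,p)$, and (17) gives $|J_e^p|=O(h+d_e^p)$. The $5h$-neighbourhoods of their intervals therefore have total length $o(1)$. Removing them from $W$ leaves a set $W'$ of measure at least $\Lambda-10\alpha k_0-o(1)$.

Fix $s\in W'$ and measure lengths in units of $h$. For the intervals within distance $5$ of $s$, the following estimates hold uniformly:
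$$\begin{aligned}\nu(J_e^p)&=z_e+o(1)&&\text{for tent sides},\\ |J_e^p|\pm\alpha\Delta_{J_e^p}y&=|z_e|+o(1)&&\text{for flat edges}.\end{aligned}\tag{18}$$
Here $|z_e|$ is the mass of the edge. In particular, each length is eventually between $1-2\alpha$ and $1+2\alpha$ times its value in the pattern.

**Step 3: the two partitions agree.** Call the partition points corresponding to tent tops *peaks*. Suppose a peak of one partition lies within three quarters of a tent's half-width from that tent's peak in the other partition. Then the two peaks differ by $o(1)$. Otherwise a rising side and a falling side would overlap on an interval of length bounded below. By (18), both components of $\nu$ would have integral $o(1)$ there, which is impossible.

In the first partition, take the period containing $s$. It runs from a large peak $t_0$ to the next large peak. Consecutive peaks of the second partition are less than $6/M$ apart. One of them is therefore within $3/M$ of $t_0$, and hence equals $t_0+o(1)$.

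That peak must be large. If it were small, it would have a neighbouring peak at distance between $(1-2\alpha)/M$ and $(1+2\alpha)/M$. This neighbour would also have to equal $t_0+o(1)$, a contradiction.

Corresponding peaks in this period are now within $4\alpha+o(1)<\frac34M^{-2}$ of each other. They too must agree up to $o(1)$. By the first line of (18), all corresponding partition points then agree up to $o(1)$.

For each flat edge in the period, let $J$ be the intersection of the two corresponding intervals. The second line of (18) holds for $J$ with both signs. Hence $|J|=|z_e|+o(1)$ and $\Delta_Jy=o(1)$. The period thus has length $1+o(1)$, and its intervals $J$ have total mix at least $1-10/M-o(1)$.

Return to the original scale and collect these intervals over all periods meeting $W'$. These periods cover $W'$, so (15) gives the claim. ∎

### C.3 Proof of Theorem 2

**Lemma 7.** *Let $\Phi$ be the objective of an admissible system, and let $j\ge1$ and $\delta>0$. There is an admissible system, with objective $\Phi'$, such that:*

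1. *it keeps the pure paths, replaces each impure path by pure paths of the same total weight, and adds two paths of total weight at most $\delta$;*
2. *$\sup_{\mathcal K}|\Phi'-\Phi|\le\delta$;*
3. *all maximisers of $\Phi'$ in $\mathcal K$ lie in $\mathcal U_j$.*

*Proof.* Apply Lemma 5 to the impure paths. This gives pure systems whose objectives $\Phi^{(n)}$ are within $1/n$ of $\Phi$ on $\mathcal K$. Let $N_n$ be their total number of edges. Put $h_n=1/(nN_n)$, $w=\delta/16$ and
$$\Phi_n'=\Phi^{(n)}+wG_{h_n}.$$
Properties 1 and 2 hold for large $n$.

Let $\nu_n$ be any maximiser of $\Phi_n'$. Comparing it with $\nu^{h_n}$ gives
$$0\le w\big(\ell-G_{h_n}(\nu_n)\big)\le\Phi^{(n)}(\nu_n)-\Phi^{(n)}(\nu^{h_n})\le\frac2n+\Phi(\nu^0)-\Phi(\nu^{h_n})\longrightarrow0.$$
By Lemma 6, eventually $\nu_n\in\mathcal U_j$ and $|\nu_n|<2$. The maximisers $\nu_n$ were arbitrary, so property 3 holds for large $n$.

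It remains to check admissibility. Cut $\nu_n$ at the points of an optimal partition (7) for every path in the new system, and at the endpoints of the intervals in $\mathcal J$. At most $N_n$ members of $\mathcal J$ are cut internally. Their total length is at most $N_nh_n\to0$.

Replace each piece $J$ by a flat edge of length $\operatorname{mix}(J)$ followed by an edge of slope $\pm1$, keeping $\nu_n(J)$ unchanged. By (7), the objective does not decrease. The resulting path is therefore a maximiser, and its flat edges have total length greater than $1/2$ for large $n$. ∎

*Proof of Theorem 2.* Start with the one-edge path $(1,1)$, with weight one. Its objective is $\Phi_0(\nu)=2\sqrt{|\nu|}-|\nu|$. The flat path of mass one is a maximiser, so this system is admissible.

Apply Lemma 7 for $j=1,2,\dots$, with tolerances $\delta_j\le2^{-j}$, to obtain objectives $\Phi_j$. By compactness,
$$g_j=\max_{\mathcal K}\Phi_j-\max_{\mathcal K\setminus\mathcal U_j}\Phi_j>0.$$
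Choose the later tolerances so that $\sum_{i>j}\delta_i<g_j/2$ for every $j$. Then $\Phi_j$ converges uniformly on $\mathcal K$ to a function $\Phi_\infty$ whose maximisers lie in every $\mathcal U_j$. None of them is pure.

Pure paths are never removed, and the weight of the impure paths tends to zero. Up to a positive constant, $\Phi_\infty$ is therefore the objective of a probability law on countably many pure polygonal paths of mass at most $8$. By (8), its constant-speed maximisers lie in $\mathcal K$. The corresponding law of curves has no Fréchet mean.

At constant speed, these curves are piecewise linear with slopes bounded by $8$. Reparametrise each linear piece by a smooth increasing bijection whose derivative is positive in the interior, is at most $2$, and vanishes to all orders at the endpoints. This makes the curves smooth without changing their amplitudes. Dividing them by $16$ gives $\|\dot f\|_\infty\le1$ and only rescales the distance.

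Finally, the proof of Theorem 1 shows, without using regularity, that almost surely every sequence satisfying (4) is a minimising sequence for $\mathcal R_\eta$. By continuity, any subsequential limit would be a Fréchet mean, and there is none. ∎
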